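# Three limits of the bias bound approach to inference on a density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schennach (2015) obtains confidence intervals that adapt to unknown smoothness by estimating a bias bound from the modulus of the empirical characteristic function. She assumes that a derivative of unknown integer order has bounded variation and is absolutely continuous apart from a finite, nonempty set of jumps. We determine how far this approach extends for a density at a point, with asymptotic coverage required at each fixed density. First, we replace the jumps by an arbitrary family of compactly supported singular parts, leaving the absolutely continuous part free. Rate-adaptive intervals exist if and only if the members of the family concentrate on small sets at a common rate. Singular sets of packing dimension below one meet this condition, while those of Hausdorff dimension zero do not. Second, Schennach's own data-driven rule, with a plug-in bandwidth, is valid when the singular set of the $r$-th derivative has packing dimension below $(2r+2)/(4r+3)$, and this threshold is sharp. Third, for multivariate densities with kinks along smooth hypersurfaces, rules that use the Fourier modulus only up to its uniform sampling error can adapt in two and three dimensions, but not in four or more.

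## 1 Introduction

The bias of a kernel estimator depends on features of the density that are too fine for the sample to resolve. For this reason, confidence intervals cannot in general adapt to unknown smoothness (Low (1997)). Schennach (2015) found a way around the difficulty that needs no prior bound on any derivative. If $f^{(r-1)}$ has bounded variation, the characteristic function is at most $A|\xi|^{-r}$ in modulus, so the bias at bandwidth $h$ is at most a known multiple of $Ah^{r-1}$. If $f^{(r-1)}$ is also absolutely continuous apart from finitely many jumps, with at least one, then the modulus keeps returning to a power law. Both $r$ and $A$ can then be learned from low frequencies. The resulting interval is asymptotically valid at each fixed density and shrinks at the rate $n^{-(r-1)/(2r-1)}$.

Schennach presents the jump condition as a convenient choice that could be generalized, and she expects no conceptual obstacle in several dimensions. We find where these generalizations end. Throughout, we keep her notion of validity and her integer orders, and we study a density at a point.

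Our first result concerns all possible procedures. The jump condition restricts the singular part of the measure $D^rf$ and leaves its absolutely continuous part free. We classify every restriction of this kind with compactly supported singular parts, and find only two outcomes. If the permitted singular parts concentrate on small sets at some common rate, however slow, a bias bound interval adapts to every order with no loss of rate. Otherwise no procedure adapts at all: validity at order two forces a length of order $n^{-1/3}$ at some density of every higher order. Recurrence of the Fourier transform turns out to be unnecessary.

The second result concerns Schennach's own estimator, which minimizes the area under a bounding line on a log-log plot. It works far beyond finite singular sets, but stops short of what is possible. Its threshold is packing dimension $(2r+2)/(4r+3)$.

The third result concerns kinks along hypersurfaces in $\mathbb R^d$. The Fourier modulus reveals the order of smoothness when $d\le3$. When $d\ge4$, densities of different orders can have identical moduli. A rule that sees the modulus only up to its uniform sampling error must then miss the rate at one order or understate the bias at another.

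Section 2 gives the univariate results, and Section 3 compares them with earlier work. Section 4 treats several dimensions. Section 5 constructs the singular measures used as counterexamples. Proofs are in the appendix.

## 2 Main results

### 2.1 Notation and definitions

We observe iid $X_1,\dots,X_n$ with density $f$, and the target is $f(0)$. For a function or finite signed measure $\mu$, write $\phi_\mu(\xi)=\int e^{i\xi x}d\mu(x)$. The variation of $\mu$ is $|\mu|$, with total mass $\|\mu\|$. The empirical characteristic function is $\hat\phi$.

The kernel $K$ has a smooth even Fourier transform $\kappa$, with $0\le\kappa\le1$, equal to one near the origin and to zero for $|\xi|\ge1$. The kernel estimator is $\hat f_h$, and $\bar f_h$ is its expectation at a fixed bandwidth $h$.

**Definition 1** *For an integer $r\ge2$, let $\mathcal V^r$ be the set of continuous densities with finite variance and $f(0)>0$ whose distributional derivative $D^rf$ is a finite signed measure. Let $\sigma_r(f)$ be the singular part of $D^rf$. For a set $\mathcal S$ of nonzero singular measures, let*
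$$\mathcal F^r(\mathcal S)=\{f\in\mathcal V^r:\sigma_r(f)\in\mathcal S\}.$$

These classes are disjoint for different $r$. Schennach's assumption corresponds to the set $\mathcal S$ of nonzero measures with finite support.

For $f\in\mathcal V^r$, the constant $A=\sup_\xi|\xi|^r|\phi_f(\xi)|$ is at most $\|D^rf\|$. Fourier inversion gives
$$|\bar f_h(0)-f(0)|\le B_rAh^{r-1},\qquad B_r=\frac1{2\pi}\int(1-\kappa(\xi))|\xi|^{-r}d\xi. \tag{1}$$
Given estimates $\hat r$ and $\hat A$, the *bias bound interval* is
$$\hat f_h(0)\pm\left(B_{\hat r}\hat Ah^{\hat r-1}+z_{\alpha/2}\|K\|_2\sqrt{\frac{\max\{\hat f_h(0),0\}}{nh}}\right),\qquad h=(n\hat A^2)^{-1/(2\hat r-1)}. \tag{2}$$
Schennach does not prescribe a bandwidth selector. The plug-in choice in (2) balances the estimated bias bound against the standard deviation.

Fix $\alpha\in(0,1)$. A sequence of closed, possibly randomized, intervals $\mathcal C_n$ is *valid* at $f$ if $\liminf_nP_f[f(0)\in\mathcal C_n]\ge1-\alpha$. It is valid on a class if it is valid at each member. We write $|\mathcal C_n|$ for its length and put
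$$\rho_n(r)=n^{-(r-1)/(2r-1)}.$$

Let $U^\delta$ denote the open $\delta$-neighborhood of a set $U$.

**Definition 2** *A gauge is a positive function $\omega$ on $(0,1]$ with $\omega(\delta)\to0$ as $\delta\to0$. A measure $\sigma$ is $\omega$-concentrated if there is $c>0$ such that, for every sufficiently small $\delta$, some open set $U$ satisfies*
$$|\sigma|(U)\ge c\qquad\text{and}\qquad\operatorname{vol}(U^\delta)\le\omega(\delta).$$
*A family has a common gauge if all its members are $\omega$-concentrated for one $\omega$.*

The constant $c$ and the range of $\delta$ may vary across the family. Every nonzero singular measure has a gauge of its own, so the issue is only whether one gauge serves for all.

### 2.2 When a feasible bias bound exists

**Theorem 1** *Let $\mathcal S$ be a nonempty set of nonzero, compactly supported, singular finite signed measures.*

*(a) Suppose $\mathcal S$ has a common gauge $\omega$. With $T=\ln n$, define*
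$$\hat A_q=\sup_{|\xi|\le T}|\xi|^q|\hat\phi(\xi)|,\qquad\hat r=\min\{q\ge2:\hat A_{q+1}>\omega(1/T)^{-1/2}\},\qquad\hat A=\hat A_{\hat r}. \tag{3}$$
*For every $r\ge2$ and $f\in\mathcal F^r(\mathcal S)$, we have $P_f[\hat r=r]\to1$ and $\hat A\to A$ in probability. The interval (2) is valid at $f$ and has length $O_p(\rho_n(r))$.*

*(b) Suppose $\mathcal S$ has no common gauge. Let $r\ge2$ and let $\mathcal C_n$ be valid on $\mathcal F^r(\mathcal S)$. For every $q>r$ and every compactly supported singular finite signed measure $\tau$, there are $g\in\mathcal V^q$ with $\sigma_q(g)=\tau$ and $c>0$ such that*
$$\liminf_{n\to\infty}P_g\big[|\mathcal C_n|\ge c\rho_n(r)\big]>0. \tag{4}$$

*(c) In either case, if $\mathcal C_n$ is valid on $\mathcal F^r(\mathcal S)$, then (4) holds for some $g\in\mathcal F^r(\mathcal S)$ and $c>0$.*

Thus one interval can be valid with length $O_p(\rho_n(r))$ on every $\mathcal F^r(\mathcal S)$ if and only if $\mathcal S$ has a common gauge. Whenever any procedure achieves this, one that estimates its bias bound from $|\hat\phi|$ does. In part (b) we may take $\tau$ to be a point mass, so the loss of adaptation is felt inside Schennach's original classes. Part (c) shows that the rate is optimal even though coverage is required only at each fixed density.

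The reason for (a) is that concentration forces the Fourier energy of $D^rf$ to diverge at a known rate. This makes $\hat A_{r+1}$ outgrow the threshold in (3), while $\hat A_r$ stays bounded. For (b), a category argument shows that a valid interval has uniformly positive coverage under small absolutely continuous perturbations of some density. This property survives weak limits of the singular parts. Without a common gauge, some limit has almost no singular mass, so the interval must guard against rough perturbations of a very smooth density.

To state the geometric consequences, recall that a set of packing dimension below $\theta$ is covered by countably many compact sets of upper box dimension below $\theta$ (Falconer (2003)). We say that $\sigma$ *charges* $E$ if $|\sigma|(E)>0$.

**Corollary 1** *Among nonzero, compactly supported singular measures:*

*(i) those that charge a set of packing dimension below one have the common gauge $1/\ln(e/\delta)$;*

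*(ii) the probability measures whose support has Hausdorff dimension zero have no common gauge;*

*(iii) every family with a common gauge is strictly contained in another such family.*

### 2.3 The reach of the minimum-area rule

For densities, the rule in Theorems 1 and 2 of Schennach (2015) is as follows. Let $\underline\xi$ be the reciprocal of the sample standard deviation, and let $t_n=\sqrt7\,n^{-1/2}(\ln n)^{3/2}$. Let $T$ be the largest $\xi\le\underline\xi n^{1/4}$ with $|\hat\phi(\xi)|\ge t_n$. Put
$$\tilde A_q=\sup_{\underline\xi\le\xi\le T}\xi^q|\hat\phi(\xi)|,\qquad\tilde r\in\arg\min_{q\in\{0,1,2,\dots\}}\tilde A_q(\underline\xi T)^{-q/2},\qquad\tilde A=\tilde A_{\tilde r}. \tag{5}$$
This is her area criterion, because the area under a line is the width of the window times the height at its midpoint. Let $\tilde{\mathcal C}_n$ be the interval (2) computed from $(\tilde r,\tilde A)$, or the whole line if $T\le\underline\xi$ or $\tilde r<2$.

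**Theorem 2** *Let $r\ge2$ and*
$$\theta_r=\frac{2r+2}{4r+3}.$$

*(a) If $f\in\mathcal V^r$ and $D^rf$ charges a set of packing dimension below $\theta_r$, then $P_f[\tilde r=r]\to1$. The interval $\tilde{\mathcal C}_n$ is valid at $f$ and has length $O_p(\rho_n(r))$.*

*(b) For every $\theta\in(\theta_r,1)$ there is a compactly supported $f\in\mathcal V^r$ such that $\sigma_r(f)$ is a probability measure on a compact set of upper box dimension at most $\theta$, and*
$$\liminf_{n\to\infty}P_f[f(0)\in\tilde{\mathcal C}_n]=0.$$
*The estimator $\tilde r$ is inconsistent at this $f$.*

The threshold is $6/11$ for $r=2$ and decreases to $1/2$. It reflects both parts of the rule. The area criterion selects too high an order only when $\tilde A_{r+1}=O(T^{1/2})$. The definition of $T$ adds the information that the transform is small beyond $T$. Together these keep the Fourier energy of $D^rf$ of order $T^{1/2}$ up to frequency $R=T^{(4r+3)/(4r+2)}$. A set of dimension $\theta$ forces energy of about $R^{1-\theta}$, and the two orders meet at $\theta_r$. By Corollary 1(i), the rule (3) repairs the failure.

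## 3 Discussion

The usual route to adaptive inference is self-similarity, under which the approximation error is comparable to its upper bound at sufficiently many scales (Giné and Nickl (2010), Bull (2012)). Armstrong (2021) determines how the width of uniformly valid bands must depend on the self-similarity constant. Schennach obtains a related recurrence from jumps, and Ćmiel, Dziedziul, and Wolnik (2018) estimate smoothness consistently for piecewise smooth densities.

Our positive results need no recurrence. For example, the natural measure on the Cantor set with dissection ratio $2/9$ has a Fourier transform that tends to zero (Salem (1963)). A density with this singular part satisfies $|\xi|^r|\phi_f(\xi)|\to0$. The set has dimension below $1/2$, so Theorems 1(a) and 2(a) both apply.

The closest lower bounds are those that also allow coverage to be pointwise in $f$. Bull and Nickl (2013, Theorem 4) limit the adaptation of $L^2$ confidence sets over a whole Sobolev space. Bull (2012, Theorem 3.5) rules out bands that adapt to a continuum of exponents under a weakened self-similarity condition. Hoffmann and Nickl (2011) find the separation needed for uniform coverage over two Hölder balls of known radius, and show that pointwise coverage then needs no separation. Theorem 1 has no known radius, and it decides the question for every family of compactly supported singular parts. We know of no earlier characterization of this kind, nor of the thresholds in Theorems 2 and 3.

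Several tools are borrowed. Lemma 4 is a version of Low's (1997) argument. Covering a model by countably many closed sets follows the topological theory of testing of Dembo and Peres (1994). Lemma 2 is a variant of the extensions of Wiener's theorem by Agmon and Hörmander (1976) and Strichartz (1990). The pair of densities in Section 4 uses the familiar focusing of a curved singularity to a point, which also underlies the loss of $(d-1)/2$ derivatives in Seeger, Sogge, and Stein (1991).

## 4 Extensions

Let $d\ge2$ and let $r>d$ be an integer. Define $\mathcal G_d^r$ as the set of continuous densities on $\mathbb R^d$ with finite mean such that:

- all partial derivatives of order $r$ are finite measures;
- these measures are absolutely continuous outside a finite union of smooth hypersurfaces;
- at least one of them is not absolutely continuous.

The bound (1) becomes $B_rAh^{r-d}$, with $(2\pi)^{-d}$ in the definition of $B_r$. It balances the standard deviation at $h\asymp n^{-1/(2r-d)}$.

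Let $\Delta_n=n^{-1/2}\ln n$. Call a sequence of continuous functions $m_n\ge0$ *compatible* with $f$ if
$$\sup_{|\xi|\le n}\big|m_n(\xi)-|\phi_f(\xi)|\big|\le\Delta_n.$$
The function $|\hat\phi|$ satisfies this inequality with probability tending to one. A uniform error bound of this type is the only property of $|\hat\phi|$ used in Schennach's consistency proof.

**Definition 3** *A modulus rule maps a function $m_n$ on $\{|\xi|\le n\}$ to a bandwidth $h_n$ and a bias bound $b_n\ge0$. It succeeds at $f\in\mathcal G_d^r$ if, for every compatible sequence,*
$$h_n\asymp n^{-1/(2r-d)},\qquad b_n=O(h_n^{r-d}),\qquad|\bar f_{h_n}(0)-f(0)|\le b_n+o(h_n^{r-d}).$$

Requiring success for every compatible sequence excludes rules that decode the sampling noise in $|\hat\phi|$, which records all pairwise differences of the observations.

**Theorem 3** *(a) For $d=2$ and $d=3$, one modulus rule succeeds on all the classes $\mathcal G_d^r$, $r>d$.*

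*(b) Let $d\ge4$ and $r>d$. There are densities in $\mathcal G_d^r$ and $\mathcal G_d^{r+1}$ with identical Fourier moduli. Moreover, if a modulus rule succeeds on $\mathcal G_d^{r+1}$, then for some $f\in\mathcal G_d^r$ and some compatible sequence,*
$$\limsup_{n\to\infty}\frac{|\bar f_{h_n}(0)-f(0)|}{b_n+(nh_n^d)^{-1/2}}=\infty.$$

*(c) For every $d\ge2$, there are estimators of $r$ and $A$, using the phase of $\hat\phi$, that are consistent on all the classes $\mathcal G_d^r$, $r>d$.*

Curvature speeds up the decay of a kink's transform by the factor $|\xi|^{-(d-1)/2}$. For $d\ge4$, this gain exceeds a full order of smoothness. For $d=3$ it equals one order, and the classes are separated only by a logarithm, which the Sobolev inequality supplies.

## 5 Examples

Both univariate counterexamples come from one construction. Let $\Psi(t)=(t+t^2)/2$. Take integers $J_k\ge2$ and lengths $\ell_k>0$ with
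$$\ell_1\le\tfrac12,\qquad\ell_{k+1}\le\min\{\ell_k/2,e^{-\Pi_k}\},\qquad\text{where }\Pi_k=J_1\cdots J_k. \tag{6}$$
Let $Y_k$ be independent and uniform on the points $\ell_k\Psi(j/J_k)$, $j=1,\dots,J_k$. These points are at least $\delta_k/2$ apart, where $\delta_k=\ell_k/J_k$.

Let $\sigma$ be the law of $\sum_kY_k$. Its support lies in $[0,1]$ and is covered by $\Pi_k\le\ln(1/\ell_{k+1})$ intervals of length $2\ell_{k+1}$. The support therefore has Hausdorff dimension zero.

**Example 1** Given a gauge $\omega$, choose $J_k$ after $\ell_k$, so large that $\omega(\delta_k)\le\ell_k/k$. Each atom of $Y_k$ in a set $U$ contributes a disjoint interval of length $\delta_k/2$ to $U^{\delta_k}$. Hence $P[Y_k\in U]\le2\operatorname{vol}(U^{\delta_k})/\ell_k$. This bound is invariant under translation of $U$, so it also holds for $\sigma(U)$. Thus $\operatorname{vol}(U^{\delta_k})\le\omega(\delta_k)$ implies $\sigma(U)\le2/k$, and $\sigma$ is not $\omega$-concentrated.

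**Example 2** Given $\theta\in(0,1)$, put $\ell_k=J_k^{-(1-\theta)/\theta}$, with $J_k$ growing fast enough for (6). Then $J_k=\delta_k^{-\theta}$ and $\ell_k=\delta_k^{1-\theta}$. For $k\ge2$ and $2\ell_{k+1}\le\delta<2\ell_k$, the number of intervals of length $\delta$ needed to cover the support is at most
$$\Pi_{k-1}\min\{J_k,4\ell_k/\delta\}\le4\Pi_{k-1}J_k^{1-\theta}(\ell_k/\delta)^\theta\le4\delta^{-\theta}\ln(2/\delta).$$
So the upper box dimension is at most $\theta$. The unequal spacing of the atoms prevents large Fourier peaks at frequencies of order $1/\delta_k$ (Lemma 5), and this is what misleads the rule (5).

## 6 Conclusion

In one dimension, adaptation under a restriction on compactly supported singular parts depends only on whether they concentrate at a common rate. When they do, the bias bound approach attains the optimal rate after a change in how the order is selected. With kinks along hypersurfaces in four or more dimensions, the decision to discard Fourier phases becomes an obstacle in itself. Our coverage statements, like Schennach's, hold at each fixed density. We have not treated regression, uniform bands, or dimension exactly $\theta_r$ in Theorem 2.

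## A Proofs

The positive constants $c$ and $C$ may change from line to line. Let $\mathcal E_n$ be the event $\sup_{|\xi|\le n}|\hat\phi-\phi_f|\le\Delta_n$. Then $P_f[\mathcal E_n]\to1$, uniformly over densities with a bounded first absolute moment. Indeed, on a grid of mesh $1/n$, Hoeffding's inequality bounds the probability of an error above $\Delta_n/2$ by $Cn^{2d}e^{-c(\ln n)^2}$. Between grid points, both transforms have Lipschitz constants that are $O_p(1)$.

**Lemma 1** *Let $f\in\mathcal V^r$ satisfy $|\xi|^r|\phi_f(\xi)|\le A_0$ for all large $|\xi|$, where $0<A_0<\infty$. If $P_f[\hat r=r]\to1$ and $\hat A\to A_0$ in probability, then (2) is valid at $f$ and has length $O_p(\rho_n(r))$.*

**Proof.** Let $h_0=(nA_0^2)^{-1/(2r-1)}$, so that $h/h_0\to1$ in probability. Put
$$Z_n(t)=\sqrt{nh_0}\,\big(\hat f_{th_0}(0)-\bar f_{th_0}(0)\big).$$
The density is bounded and continuous, so $Z_n(1)$ converges in law to $N(0,f(0)\|K\|_2^2)$.

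The derivative $Z_n'(t)$ is also a normalized, centered kernel average, and its variance is bounded on $[1/2,2]$. By Cauchy–Schwarz, $|Z_n(t)-Z_n(1)|^2\le|t-1|\int_{1/2}^2(Z_n')^2$ on that range. Hence $Z_n(h/h_0)=Z_n(1)+o_p(1)$.

The bias involves only frequencies above $c/h$. It is therefore at most $B_rA_0h^{r-1}=B_r\hat Ah^{r-1}+o_p((nh)^{-1/2})$ with probability tending to one. Since $\hat f_h(0)\to f(0)$ in probability, both claims follow. ■

Fix an even probability density $Q$ on $\mathbb R^d$ that is positive at zero and whose transform is supported in the unit ball. Put $Q_\delta=\delta^{-d}Q(\cdot/\delta)$.

**Lemma 2** *Let $\mu$ be an $\omega$-concentrated finite signed measure on $\mathbb R^d$. For all small $\delta$, with $U$ as in Definition 2,*
$$\int_{U^\delta}|Q_\delta*\mu|\ge c\qquad\text{and}\qquad\int_{|\xi|\le1/\delta}|\phi_\mu|^2\ge\frac c{\omega(\delta)}.$$

**Proof.** There is a constant $c_0>0$ with
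$$\int_{U^\delta}Q_\delta*|\mu|\ge|\mu|(U)\int_{|x|<1}Q\ge c_0.$$
Approximate the sign of $\mu$ in $L^1(|\mu|)$ by a continuous, compactly supported $\chi$ with $|\chi|\le1$, so that $\|\chi\mu-|\mu|\|\le c_0/4$. By uniform continuity,
$$\|Q_\delta*(\chi\mu)-\chi\cdot(Q_\delta*\mu)\|_1\le\|\mu\|\int Q_\delta(y)\|\chi(\cdot+y)-\chi\|_\infty\,dy\to0.$$
Hence $\int_{U^\delta}|Q_\delta*\mu|\ge c_0/2$ for small $\delta$. Cauchy–Schwarz and Plancherel's theorem then give
$$c_0^2/4\le\omega(\delta)(2\pi)^{-d}\int_{|\xi|\le1/\delta}|\phi_\mu|^2.\qquad■$$

**Proof of Theorem 1(a).** Let $\mu=D^rf$. It is $\omega$-concentrated because $|\mu|\ge|\sigma_r(f)|$. Put $A_q=\sup_{|\xi|\le T}|\xi|^q|\phi_f|$. On $\mathcal E_n$, we have $|\hat A_q-A_q|\le T^q\Delta_n\to0$ for each fixed $q$.

For $q\le r$, the quantity $A_q$ is bounded, and $A_r\to A$. Also,
$$\int_{|\xi|\le T}|\phi_\mu|^2\le\int\min\{\|\mu\|,A_{r+1}/|\xi|\}^2d\xi=4\|\mu\|A_{r+1}. \tag{7}$$
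Lemma 2 gives $A_{r+1}\ge c/\omega(1/T)$. So $\hat r=r$ on $\mathcal E_n$ for large $n$, and Lemma 1 applies. ■

For the lower bounds we need densities with a prescribed singular part. Fix $r$ and an integer $L\ge1$, and put $I=(-L-2,L+2)$. We use the following objects.

- $\mathcal M_L$ is the set of signed measures on $[-L,L]$ with norm at most $L$. It is compact and metrizable in the weak-\* topology.
- $W$ is the completion of $\{v\in C_c^\infty(I):\int v=0\}$ under $\|v\|_W=\|D^rv\|_1$. It is a separable Banach space with $\|v\|_\infty\le C\|v\|_W$. By mollification, it contains every function with compact support in $I$, integral zero and $D^rv\in L^1$. Fix a countable dense set $W_0$ of smooth elements.
- $p$ is a smooth, compactly supported density equal to a constant $4a>0$ on $I$.
- For $q\ge2$, $G_q$ is supported in $[0,1]$, is smooth away from zero, has integral zero, and equals $x_+^{q-1}/(q-1)!$ near zero. Thus $D^qG_q$ is a unit point mass plus a smooth function.

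Replacing $G_q$ by $t^{q-1}G_q(\cdot/t)$ with small $t$ preserves these properties. It makes $\|G_q\|_\infty$ arbitrarily small, and also $\|D^rG_q\|_1$ if $q>r$. Fix $G=G_r$ with $\|G\|_\infty\le a/L$.

For $\sigma\in\mathcal M_L$ and $w$ in the open set $\mathcal O=\{w\in W:\|w\|_\infty<a\}$, define
$$f_{\sigma,w}=p+G*\sigma+w.$$
This density belongs to $\mathcal V^r$ and is at least $2a$ on $I$. Its $r$-th derivative has the same singular part as $\sigma$. Since $G$ is uniformly continuous, the map $(\sigma,w)\mapsto f_{\sigma,w}$ is continuous into the supremum norm.

Given intervals $\mathcal C_n$, let $H_N$ be the set of continuous densities supported in $\operatorname{supp}p$ such that
$$P_f[f(0)\in\mathcal C_n]\ge1/N\qquad\text{for all }n\ge N.$$
This set is closed under uniform convergence. Indeed, if $f_j\to f$ uniformly, the laws of a sample of fixed size converge in total variation. Moreover, $\limsup_jP_f[f_j(0)\in\mathcal C_n]\le P_f[f(0)\in\mathcal C_n]$ because $\mathcal C_n$ is closed.

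**Lemma 3** *Let $\sigma\in\mathcal M_L$. Suppose the coverage of $\mathcal C_n$ has a positive lower limit at $f_{\sigma,w}$ for every $w\in\mathcal O$. Then there are $N$, $w\in W_0$ and a rational $\varepsilon>0$ such that the closed ball of radius $\varepsilon$ around $w$ lies in $\mathcal O$ and*
$$f_{\sigma,w+v}\in H_N\qquad\text{whenever }\|v\|_W\le\varepsilon. \tag{8}$$

**Proof.** The relatively closed sets $\{w\in\mathcal O:f_{\sigma,w}\in H_N\}$ cover $\mathcal O$. By Baire's theorem, one has nonempty interior. ■

**Lemma 4** *Suppose $g\ge2a$ on $I$, and $g+v\in H_N$ whenever $\|v\|_W\le\varepsilon$. Then*
$$P_g\big[|\mathcal C_n|\ge c\rho_n(r)\big]\ge\frac1{2N}\qquad\text{for all }n\ge N,$$
*where $c>0$ depends only on $r,a,N,\varepsilon$.*

**Proof.** Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and $\int\psi=0$. With $h=n^{-1/(2r-1)}$, let $v_j=jch^{r-1}\psi(\cdot/h)$ for $j=1,\dots,4N$. Then
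$$\|v_j\|_W\le4Nc\|D^r\psi\|_1,\qquad n\int\frac{v_j^2}g\le\frac{(4Nc)^2\|\psi\|_2^2}{2a}.$$
The second quantity bounds the Kullback–Leibler divergence between the sample laws under $g+v_j$ and $g$. Choose $c$ so small that $\|v_j\|_W\le\varepsilon$ and these laws are within $1/(4N)$ in total variation.

Under $g$, each of the $4N$ points $g(0)+jc\rho_n(r)$ is then covered with probability at least $3/(4N)$. An interval shorter than $c\rho_n(r)$ covers at most one of them. Taking the expected number covered gives $3\le1+4N\,P_g[|\mathcal C_n|\ge c\rho_n(r)]$. ■

**Proof of Theorem 1(b) and (c).** Part (c) follows from Lemmas 3 and 4, applied to any $\sigma\in\mathcal S$.

For (b), let $\mathcal C_n$ be valid on $\mathcal F^r(\mathcal S)$. Suppose that, for some $q>r$ and $\tau$, no $g\in\mathcal V^q$ with $\sigma_q(g)=\tau$ satisfies (4) for any $c>0$. We construct a common gauge.

Consider all $(L,N,w,\varepsilon)$ of the type in Lemma 3, with $L$ large enough that $\tau\in\mathcal M_L$. For each, let $\mathcal K$ be the set of all $\sigma\in\mathcal M_L$, singular or not, that satisfy (8). Each $\mathcal K$ is compact because $H_N$ is closed. There are countably many such sets, and by Lemma 3 they cover $\mathcal S$.

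*Step 1: the singular mass is bounded below on each $\mathcal K$.* Write $\sigma=\sigma_{\rm ac}+\sigma_{\rm s}$ for the Lebesgue decomposition, and put $\varepsilon_0=\varepsilon/(3\|D^rG\|)$. Suppose some $\sigma\in\mathcal K$ has $\|\sigma_{\rm s}\|\le\varepsilon_0$.

Mollifications $u_j$ of $G*\sigma_{\rm s}$ satisfy $\|u_j\|_W\le\varepsilon/3$ and converge uniformly to $G*\sigma_{\rm s}$. Apply (8) to $v-u_j$ and pass to the limit. This gives
$$f_{\sigma_{\rm ac},w+v}\in H_N\qquad\text{whenever }\|v\|_W\le2\varepsilon/3.$$
Since $G*\sigma_{\rm ac}\in W$, there is a smooth $u\in W$ within $\varepsilon/6$ of it. Scale $G_q$ so that $\|G_q*\tau\|_W\le\varepsilon/6$, and put
$$g=p+w+u+G_q*\tau.$$
Then $g=f_{\sigma_{\rm ac},w+v_0}$ with $\|v_0\|_W\le\varepsilon/3$. Thus $g\in\mathcal V^q$, $\sigma_q(g)=\tau$, and $g+v\in H_N$ whenever $\|v\|_W\le\varepsilon/3$. Lemma 4 gives (4), a contradiction. Hence $\|\sigma_{\rm s}\|>\varepsilon_0$ throughout $\mathcal K$.

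*Step 2: concentration is uniform on each $\mathcal K$.* Fix an integer $k\ge1$. By Step 1, each $\sigma\in\mathcal K$ has a compact null set $E$ with $|\sigma|(E)>\varepsilon_0$. Choose $t>0$ with $\operatorname{vol}(E^{2t})\le1/k$.

The variation of a measure on an open set is weak-\* lower semicontinuous. So $\{\sigma':|\sigma'|(E^t)>\varepsilon_0\}$ is an open neighborhood of $\sigma$. Finitely many of these neighborhoods cover $\mathcal K$. Let $t(\mathcal K,k)$ be the least of their values of $t$. For every $\delta\le t(\mathcal K,k)$, each $\sigma\in\mathcal K$ then has an open set $U$ with $|\sigma|(U)>\varepsilon_0$ and $\operatorname{vol}(U^\delta)\le1/k$.

*Step 3: one gauge serves for all $\mathcal K$.* Enumerate the nonempty sets as $\mathcal K_1,\mathcal K_2,\dots$. Choose $s_k$ strictly decreasing to zero with $s_k\le\min_{j\le k}t(\mathcal K_j,k)$. Set $\omega=1/k$ on $(s_{k+1},s_k]$, and $\omega=1$ above $s_1$. Every member of every $\mathcal K_j$ is $\omega$-concentrated. ■

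**Proof of Corollary 1.** Suppose $\sigma$ charges a set of packing dimension below $\theta<1$. Then it charges a compact set $E$ with $\operatorname{vol}(E^{2\delta})\le\delta^{1-\theta}$ for small $\delta$. Taking $U=E^\delta$ shows that $\sigma$ has the gauge $\delta^{1-\theta}$, and (i) follows.

Part (ii) is Example 1.

For (iii), a family with a common gauge omits some measure, by (ii). That measure charges a compact null set $E$, so it has the gauge $\operatorname{vol}(E^{2\delta})$. The maximum of the two gauges serves for the enlarged family. ■

**Proof of Theorem 2(a).** We begin with facts that hold for any $f\in\mathcal V^r$ with $\sigma_r(f)\ne0$. Work on $\mathcal E_n$, with limits taken in probability, and put $\mu=D^rf$.

We have $\underline\xi\to\xi_0>0$. Since $f$ is not smooth, $\phi_f$ has unbounded support, so $T\to\infty$. Let $A_q^*=\sup_{[\underline\xi,T]}\xi^q|\phi_f|$. The definition of $T$ gives $\tilde A_q\ge T^qt_n$, and hence
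$$|\tilde A_q-A_q^*|\le T^q\Delta_n\le(\Delta_n/t_n)\tilde A_q.$$
Therefore $\tilde A_q/A_q^*\to1$. In particular, $\tilde A_r\to A_0=\sup_{\xi\ge\xi_0}|\phi_\mu|>0$, and $\tilde A_{r-1}$ also has a positive finite limit.

The function $q\mapsto\ln\tilde A_q$ is convex. The criterion in (5) decreases from $q$ to $q+1$ exactly when $\tilde A_{q+1}/\tilde A_q<(\underline\xi T)^{1/2}$. Write $M=A_{r+1}^*$. Then, with probability tending to one,
$$\tilde r=r\ \text{ if }M/\sqrt T\to\infty,\qquad\tilde r>r\ \text{ if }M/\sqrt T\to0. \tag{9}$$
Since $|\phi_f(T)|\ge t_n/2$ and $t_n\ge n^{-1/2}$ for large $n$, we also have
$$M\le C\sqrt T\quad\Longrightarrow\quad t_n\le2CT^{-r-1/2}\ \text{ and }\ T=O(n^{1/(2r+1)}). \tag{10}$$

Now assume the hypothesis of (a). As in Corollary 1, $\mu$ has the gauge $\delta^{1-\theta}$ for some $\theta<\theta_r$. Fix $C$, consider the event $M\le C\sqrt T$, and put $R=T^{(4r+3)/(4r+2)}$.

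By (10) and $r\ge2$, we have $R=O(n^{11/50})$, so $R$ is below the cap $\underline\xi n^{1/4}$. The maximality of $T$ then gives $|\phi_f|\le2t_n$ on $(T,R]$. Splitting the integral at $\underline\xi$ and $T$, and arguing as in (7),
$$\int_{|\xi|\le R}|\phi_\mu|^2\le2\underline\xi\|\mu\|^2+4\|\mu\|M+8t_n^2R^{2r+1}=O(\sqrt T)=O(R^{1-\theta_r}).$$
By Lemma 2, the left side is at least $cR^{1-\theta}$ for large $R$. So $T$ is bounded on this event, whose probability must therefore tend to zero. Since $C$ was arbitrary, $M/\sqrt T\to\infty$. Now apply (9) and Lemma 1. ■

**Lemma 5** *For the measure of Example 2 and every $k$,*
$$|\phi_\sigma(\xi)|\le\frac C{\ell_k\xi}\quad(0<\xi\le1/\delta_k),\qquad|\phi_\sigma(\xi)|\le C\delta_k^{\theta/2}(\delta_k\xi)^{1/2}\quad(\xi\ge1/\delta_k).$$

**Proof.** We use two classical bounds for $S=\sum_{j=1}^Je^{2\pi iF(j)}$ (Graham and Kolesnik (1991), Theorems 2.1 and 2.2). If $F'$ is monotone and at distance at least $\lambda>0$ from the integers on $[0,J]$, then $|S|\le C/\lambda$. If $F''$ is a constant $\lambda>0$, then $|S|\le C(J\lambda^{1/2}+\lambda^{-1/2})$.

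Drop the index $k$. By independence, $|\phi_\sigma(\xi)|\le|S|/J$ with $F(j)=\xi\ell\Psi(j/J)/(2\pi)$. If $\delta\xi\le1$, then $F'$ lies in $[\delta\xi/(4\pi),3/(4\pi)]$, and the first bound applies. Otherwise use the second, with $F''=\delta\xi/(2\pi J)$ and $J=\delta^{-\theta}$. ■

**Proof of Theorem 2(b).** Take $\sigma$ from Example 2 and $L=1$. Suppose the coverage of $\tilde{\mathcal C}_n$ has a positive lower limit at every $f_{\sigma,w}$. Let $N,w,\varepsilon$ be given by Lemma 3, and write $f=f_{\sigma,w}$. By Lemma 4,
$$P_{f+v}\big[|\tilde{\mathcal C}_n|\ge c\rho_n(r)\big]\ge\frac1{2N}\qquad\text{for all }\|v\|_W\le\varepsilon/2,\ n\ge N. \tag{11}$$
We contradict this along a sequence of pairs $(v,n)$.

Write $\delta=\delta_k$ and $\ell=\ell_k$, and let $k\to\infty$. The function $p+w$ is smooth and compactly supported, and $|\phi_G(\xi)|\le C|\xi|^{-r}$. So Lemma 5 gives
$$\xi^{r+1}|\phi_f(\xi)|\le C/\ell\quad(0<\xi\le1/\delta),\qquad|\phi_f(\xi)|\le C\delta^{r+\theta/2}\quad(\xi\ge1/\delta). \tag{12}$$
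Fix $\gamma\in(r+\theta_r/2,\ r+\theta/2)$. Choose $n=n_k$ with $t_n/\delta^\gamma\to1$, and put $T_0=\delta^{-2(1-\theta_r)}$. Since $(2r+1)(1-\theta_r)=r+\theta_r/2$ and $\theta>\theta_r>1/2$,
$$T_0=o(1/\delta),\qquad1/\ell=o(\sqrt{T_0}),\qquad t_nT_0^{r+1/2}\to0,\qquad\delta^{r+\theta/2}=o(t_n). \tag{13}$$
The third relation implies $T_0=o(n^{1/4})$.

Let $\chi$ be an even smooth density supported in $(-1,1)$, and put
$$v(x)=\pm5t_n\chi(x)\sin(T_0x).$$
Then $\|v\|_W=O(t_nT_0^r)\to0$, and $\sup_\xi|\xi|^{r+1}|\phi_v|=O(t_nT_0^{r+1})=o(\sqrt{T_0})$. Also, $|\phi_v|=o(t_n)$ uniformly on $\xi\ge1/\delta$, and $|\phi_v(T_0)|\ge2t_n$ for large $k$. Choose the sign so that $|\phi_{f+v}(T_0)|\ge2t_n$.

Now sample from $f+v$. By (12) and (13), with probability tending to one,
$$T_0\le T\le1/\delta,\qquad M=o(\sqrt T).$$
The derivations of (9) and (10) still apply, since $\underline\xi\to\xi_0$ and $\tilde A_r\to A_0$ under these densities. Hence $q=\tilde r$ exceeds $r$, and $T=O(n^{1/(2r+1)})$.

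The minimizing property of $q$ gives
$$T^qt_n\le\tilde A_q\le\tilde A_r(\underline\xi T)^{(q-r)/2}.$$
In particular, $(T/\underline\xi)^{q/2}\le C/t_n$. Since $T$ exceeds a fixed positive power of $1/t_n$, the integer $q$ is bounded. The bandwidth therefore satisfies
$$1/h=(n\tilde A_q^2)^{1/(2q-1)}\le C\big(n^{1+(q-r)/(2r+1)}\big)^{1/(2q-1)}=o(n^{1/(2r-1)}).$$
By Fourier inversion, $|\hat f_h(0)|\le\int|\phi_{f+v}|+2\Delta_n/h=O(1)$ on $\mathcal E_n$. Since $\tilde A_qh^{q-1}=(nh)^{-1/2}$, the interval has length $O((nh)^{-1/2})=o(\rho_n(r))$ with probability tending to one. This contradicts (11).

So the coverage has lower limit zero at some $f_{\sigma,w}$. At that density $\tilde r$ cannot be consistent, because Lemma 1 would then imply validity. ■

**Proof of Theorem 3(a) and (c).** We use two inequalities from Stein (1970, Chapter V). The first is the Sobolev inequality $\|u\|_{d/(d-1)}\le C\|Du\|$, which extends by mollification to integrable functions of bounded variation. The second is the Hardy–Littlewood–Sobolev inequality on $\mathbb R^3$, in the form $\int|\xi|^{-1}|\phi_u|^2\le C\|u\|_{3/2}^2$.

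Let $f\in\mathcal G_d^r$. By interpolation between orders $0$ and $r$, its derivatives of order below $r$ are integrable functions of bounded variation. They therefore lie in $L^{d/(d-1)}$. Some derivative $\mu$ of order $r$ charges a compact piece $E$ of a hypersurface. So $\mu$ has the gauge $C\delta$, with $U=E^\delta$. Put $T=\ln n$.

For (a), define
$$S_q=\int_{|\xi|\le T}|\xi|^{2q-1}m_n(\xi)^2d\xi,\qquad\hat r=\min\{q>d:S_q>\sqrt{\ln T}\},$$
with $\hat r=d+1$ if the set is empty. For fixed $q$, replacing $m_n$ by $|\phi_f|$ changes $S_q$ by $o(1)$.

We claim that $\int|\xi|^{2r-3}|\phi_f|^2<\infty$. For $d=2$, this follows from $|\phi_f|\le\min\{1,A|\xi|^{-r}\}$. For $d=3$, apply the two inequalities above to the derivatives of order $r-1$. Thus $S_q$ is bounded for $d<q<r$.

On the other hand, Lemma 2 gives $\int_{|\xi|\le R}|\xi|^{2r}|\phi_f|^2\ge cR$ for $R\ge R_0$. Multiply by $R^{-2}$ and integrate over $[R_0,T]$. This yields $S_r\ge c\ln(T/R_0)-o(1)$, so $\hat r=r$ for large $n$. Consequently $\hat A=\sup_{|\xi|\le T}|\xi|^{\hat r}m_n$ converges to $A$. The rule $h_n=n^{-1/(2\hat r-d)}$, $b_n=B_{\hat r}\hat Ah_n^{\hat r-d}$ succeeds.

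For (c), let $\check f=n^{-1}\sum_iQ_{1/T}(\cdot-X_i)$. Let $N_q$ be the largest $L^{d/(d-1)}(\{|x|\le T\})$ norm among its derivatives of order $q$. On $\mathcal E_n$, these derivatives differ uniformly by $O(T^{q+d}\Delta_n)$ from those of $Q_{1/T}*f$. Hence $N_q$ is bounded for $q<r$. The first inequality of Lemma 2 and Hölder's inequality give $N_r\ge cT^{1/d}$ for large $n$. So $\min\{q>d:N_q>\ln T\}$ is consistent for $r$. Then $A$ is estimated as in (a), with $m_n=|\hat\phi|$. ■

**Proof of Theorem 3(b).** Write $x=(y,z)$ and $\xi=(\eta,\zeta)$ in $\mathbb R^{d-1}\times\mathbb R$. Put $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$ and $s=r+(d-1)/2$. Since $d\ge4$, we have $s>r+1$.

*Step 1: two functions with the same modulus.* Let $Y$ be standard normal in $\mathbb R^{d-1}$, and let $\Gamma$ be an independent Gamma$(r,1)$ variable. The vector $(Y,|Y|^2/2+\Gamma)$ has density
$$u_0(y,z)=Ce^{-z}(z-|y|^2/2)_+^{r-1}.$$
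This density lies in $\mathcal G_d^r$ and decays faster than any power. A Gaussian integral gives
$$\phi_{u_0}=(1-i\zeta)^{-s}\exp\left(-\frac{|\eta|^2}{2(1-i\zeta)}\right),\qquad|\phi_{u_0}|=\langle\zeta\rangle^{-s}\exp\left(-\frac{|\eta|^2}{2\langle\zeta\rangle^2}\right).$$

Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define real functions $u$ and $v$ by
$$\phi_u=\big(1-\chi(\zeta/\langle\eta\rangle^{1/2})\big)\phi_{u_0},\qquad\phi_v=|\phi_u|.$$
Both transforms vanish on $\Omega=\{|\zeta|\le\langle\eta\rangle^{1/2}\}$.

On the support of the cutoff, the exponential factor has modulus at most $\exp(-|\eta|^2/(10\langle\eta\rangle))$, and differentiation introduces only polynomial factors. So $u-u_0$ and $\phi_v-|\phi_{u_0}|$ are Schwartz functions.

Differentiating the formula for $|\phi_{u_0}|$ and using $\langle\xi\rangle=\langle\zeta\rangle\langle\eta/\langle\zeta\rangle\rangle$ gives $|\partial^\beta\phi_v|\le C_\beta\langle\xi\rangle^{-s-|\beta|}$ for every multi-index $\beta$. Decompose $\phi_v$ into smooth dyadic pieces. By integration by parts, derivatives of order $q$ of the $j$-th piece of $v$ are bounded by $C_{q,k}2^{j(d+q-s)}\langle2^jx\rangle^{-k}$ for every $k$. Summing over $j$ shows that $v$ is continuous, decays faster than any power, and has integrable derivatives up to order $r+1$.

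*Step 2: two densities.* With $\operatorname{sinc}t=(\sin t)/t$, let $p_0$ be the univariate density proportional to
$$\operatorname{sinc}^4(t/4)+\operatorname{sinc}^4(t/4+\pi/2).$$
It is comparable to $\langle t\rangle^{-4}$ and has integrable derivatives of all orders. Its transform is supported in $[-1,1]$. Scale $G_{r+1}$ so that $|G_{r+1}|\le p_0/2$, and now let
$$p(x)=(p_0+G_{r+1})(x_1)\prod_{i=2}^dp_0(x_i).$$
Then $p\in\mathcal G_d^{r+1}$, $p\ge c\langle x\rangle^{-4d}$, and $\phi_p$ is supported in $\Omega$.

Fix $\varepsilon>0$ with $\varepsilon(|u|+|v|)\le p/3$. Let $w$ be a real Schwartz function with $\int w=0$, $|w|\le p/3$ and $\phi_w$ supported in $\Omega$. Then
$$f_w=p+w+\varepsilon u\in\mathcal G_d^r,\qquad g_w=p+w+\varepsilon v\in\mathcal G_d^{r+1}.$$
Their transforms agree on $\Omega$. Off $\Omega$ they equal $\varepsilon\phi_u$ and $\varepsilon|\phi_u|$. So the two densities have identical moduli.

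*Step 3: the bias is understated.* Fix a real Schwartz function $\psi$ with $\psi(0)=1$ and transform supported in $\{1\le|\eta|\le2,\ |\zeta|\le1\}$. For $0<h\le1$, put
$$\psi_h(y,z)=h^{r-d+3/4}\,\psi(y/h,\ z/\sqrt h).$$
Its transform is supported in $\Omega\cap\{|\xi|\ge1/h\}$, and
$$|\psi_h|\le Chp,\qquad\|\psi_h\|_1\le Ch^r,\qquad\|\partial^\beta\psi_h\|_1\le Ch^{1/4}\quad(|\beta|\le r). \tag{14}$$

Suppose a rule succeeds on $\mathcal G_d^{r+1}$. We choose increasing sample sizes $n_j$ and bandwidths $h^{(j)}$ recursively. At stage $j$, let $w_j=\sum_{i<j}\psi_{h^{(i)}}$, and give the rule the input $m^{(j)}=|\phi_{g_{w_j}}|=|\phi_{f_{w_j}}|$ at every sample size. Success at $g_{w_j}$ implies
$$h_n\asymp n^{-1/(2r+2-d)},\qquad b_n+(nh_n^d)^{-1/2}=O(h_n^{r+1-d}).$$
The bias under $f_{w_j}$ is also $O(h_n^{r+1-d})$, because the Fourier bias bound depends only on the modulus. In contrast, $\psi_{h_n}(0)=h_n^{r-d+3/4}$ is of larger order. Finally, $h_n^r=o(\Delta_n)$.

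We can therefore take $n=n_j$ so large that $h^{(j)}=h_n$ satisfies
$$\psi_{h_n}(0)-\big|\text{bias under }f_{w_j}\big|\ge j\big(b_n+(nh_n^d)^{-1/2}\big),\qquad2Ch_n^r\le\Delta_n, \tag{15}$$
with $C$ as in (14). We also require $h^{(1)}\le\min\{1,1/(6C)\}$ and $h^{(j)}\le h^{(j-1)}/2$. These conditions keep $|w_{j+1}|\le p/3$, so the recursion continues.

By (14), the series $w=\sum_j\psi_{h^{(j)}}$ converges uniformly, and its derivatives up to order $r$ converge in $L^1$. Hence $f=p+w+\varepsilon u$ belongs to $\mathcal G_d^r$. Moreover,
$$\sup_\xi\big||\phi_f|-m^{(j)}\big|\le\sum_{i\ge j}\|\psi_{h^{(i)}}\|_1\le\Delta_{n_j}.$$
So the sequence equal to $m^{(j)}$ at $n=n_j$, and to $|\phi_f|$ at other sample sizes, is compatible with $f$.

At bandwidth $h^{(j)}$, the kernel annihilates every $\psi_{h^{(i)}}$ with $i\ge j$. The bias under $f$ is thus the bias under $f_{w_j}$ minus $\sum_{i\ge j}\psi_{h^{(i)}}(0)$, and every term of this sum is positive. By (15), the ratio in the theorem is at least $j$ at $n=n_j$. ■
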